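\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp Angles for Non-Convex Douglas--Rachford]{Sharp Angle Conditions and Global Lyapunov Functions for Non-Convex Douglas--Rachford Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

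\begin{abstract}
Convergence theorems for the Douglas--Rachford iteration usually assume that the two sets are close to convex or have a special shape. We determine exactly which bounds on the angles between their normals force convergence for two \emph{arbitrary} closed sets. If the inner products of unit normals lie in $[-c,k]$, the condition is $c(2c+k)<1$, both locally and globally, and a weighted sum of the distances to the two sets is then a Lyapunov function. In particular, a transversality angle above $60^\circ$ gives local linear convergence with no regularity assumption. If one set is affine, an angle above $\arccos(1/\sqrt3)\approx54.7^\circ$ suffices. Neither threshold can be lowered. A second Lyapunov function treats a compact set and an affine subspace. It gives convergence from every initial point for polygons under the same optimal angle $54.7^\circ$, and for an explicit family of ellipses together with their polygonal approximations. Finally, for every compact set that meets an affine subspace transversally, changing one weight in the metric makes the iteration converge from every initial point.
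\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Douglas--Rachford iteration \cite{DR56,LM79} searches for a common point of two closed sets using only the projections onto each of them. Its convergence for convex sets is classical. It also solves many non-convex problems in practice \cite{ERT07,GE08}, and explaining when it does so remains the central question of the subject, cf.\ the survey \cite{LS21}.

The general non-convex results are local. Hesse and Luke \cite{HL13} prove linear convergence near a transversal intersection when one set is affine and the other satisfies an approximate convexity condition. Phan \cite{Pha16} treats two superregular sets, and \cite{DP18} extends this to generalized Douglas--Rachford operators. Bauschke and Noll \cite{BN14} prove local convergence for finite unions of convex sets and show that it can fail for more general sets. The theory of alternating projections began with similar hypotheses \cite{LLM09}, but there Drusvyatskiy, Ioffe and Lewis \cite{DIL15} removed all regularity assumptions: transversality alone gives local linear convergence. We are not aware of a counterpart for the Douglas--Rachford iteration on arbitrary closed sets.

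The global results concern particular geometries, such as a half-space and a second set \cite{ABT16}, or a sphere and a line \cite{BS11,AB13}. Benoist \cite{Ben15} settled the latter case with a Lyapunov function. Dao and Tam \cite{DT19} extended his construction to graphs of functions for which an associated potential is convex. For an ellipse and a line, the authors of \cite{BLSSS18} prove local convergence and observe attracting periodic orbits. Giladi and R\"uffer \cite{GR19} construct a global Lyapunov function for a line and a union of two lines, under a condition on the two angles, and find periodic orbits numerically for other angles. They ask which conditions other than convexity ensure global convergence. As their most interesting open problem they name a Lyapunov function for a polygon and a line, with a view to reaching curves such as ellipses in the limit.

In this paper we address these questions with Lyapunov functions built from the two distance functions $d_A$ and $d_B$. There are three contributions.

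The first is an exact angle condition for arbitrary closed sets. Suppose that $-c\le\ip uv\le k$ for all unit normals $u$ of $A$ and $v$ of $B$. If
\[
c(2c+k)<1,
\]
then the iteration converges linearly (Theorem~\ref{thm:main}). The convergence is global if the bounds hold everywhere, and local if they hold at a point of $A\cap B$. For every other pair $(c,k)$ both statements are false (Theorem~\ref{thm:sharp}). Thus the theorem of \cite{DIL15} holds for the Douglas--Rachford iteration precisely when the transversality angle is required to exceed $60^\circ$.

A compact set has normals in every direction, so it needs a different global criterion. Our second contribution, Theorem~\ref{thm:compact}, provides one when $B$ is affine. It yields a global Lyapunov function for a convex polygon and a line crossing it, whenever all edges make an angle greater than $\arccos(1/\sqrt3)$ with the line. This angle is optimal, and non-convex polygons are covered under a condition on their vertices (Corollary~\ref{cor:polygon}). The theorem also applies to an explicit open family of ellipses and lines, and to all nearby convex polygons (Corollaries~\ref{cor:body} and~\ref{cor:ellipse}).

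The third contribution removes the restriction on the angle. For any compact set meeting an affine subspace $B$ transversally, the iteration converges from every initial point once the directions orthogonal to $B$ carry enough weight in the metric (Theorem~\ref{thm:metric}).

Two ideas are borrowed. Using the slope of a distance function in place of regularity of the sets goes back to \cite{DIL15}. Combining coupled estimates through a weighted sum or maximum is standard in small-gain theory \cite{DRW10}.

Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:lyap} and~\ref{sec:DR} collect what we need about Lyapunov functions and about a single step of the iteration. The results are in Section~\ref{sec:results}, with two proofs postponed to Appendices~\ref{app:sharp} and~\ref{app:decay}. Section~\ref{sec:open} lists open problems and Section~\ref{sec:concl} concludes.

\section{Notation}\label{sec:notation}

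We work in Euclidean space $\R^d$ with standard basis $e_1,\dots,e_d$, and $\BB[z,\rho]$ is the closed ball with center $z$ and radius $\rho$. Throughout, $A$ and $B$ are non-empty closed sets and $S\coloneqq A\cap B$. We write $d_A(z)$ for the distance from $z$ to $A$, and $P_Az$ for the set of nearest points.

A \emph{proximal normal} to $A$ at $a$ is a non-negative multiple of a vector $z-a$ with $a\in P_Az$. Equivalently, it is a vector $u$ such that $\ip u{x-a}\le\sigma\|x-a\|^2$ for some $\sigma\ge0$ and all $x\in A$. The \emph{limiting normal cone} $N_A(p)$ consists of the limits of proximal normals at points tending to $p$. For $U\subseteq\R^d$ let
\[
\NN(A,U)\coloneqq\big\{(z-a)/\|z-a\|\colon z\in U\setminus A,\ a\in P_Az\big\}.
\]
We say that $(A,B)$ has \emph{angle bounds $(c,k)$ on $U$}, where $c,k\ge0$, if
\[
-c\le\ip uv\le k\qquad\text{for all }u\in\NN(A,U),\ v\in\NN(B,U).
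\]
For $p\in S$, let $c(p)$ and $k(p)$ be the maxima of $-\ip uv$ and of $\ip uv$, respectively, over $u\in N_A(p)$ and $v\in N_B(p)$ of norm at most one. The number $c(p)$ is the constant used in \cite{LLM09,Pha16}. The sets are \emph{transversal} at $p$ if $c(p)<1$, and we call $\arccos c(p)$ the \emph{transversality angle}. Put
\[
\theta_*\coloneqq\arccos(1/\sqrt3)\approx54.7^\circ.
\]

The class $\K_\infty$ consists of the increasing homeomorphisms of $\R_+\coloneqq[0,\infty[$. A sequence converges \emph{linearly} with rate $\gamma<1$ if its distance to the limit is $O(\gamma^n)$.

\section{Lyapunov Functions and Robust Stability}\label{sec:lyap}

Let $T\colon\R^d\rightrightarrows\R^d$ be locally bounded, with closed graph and non-empty values, and suppose that $Tp=\{p\}$ for $p\in S$. A \emph{solution} is any sequence with $z_{n+1}\in Tz_n$ for all $n\ge0$.

\begin{definition}\label{def:lyap}
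A continuous function $V\colon\R^d\to\R_+$ is a \emph{global Lyapunov function} if there are $\varphi_1,\varphi_2\in\K_\infty$ and $\gamma<1$ such that, for all $z\in\R^d$ and $z^+\in Tz$,
\[
\varphi_1(d_S(z))\le V(z)\le\varphi_2(d_S(z)),\qquad V(z^+)\le\gamma V(z).
\]
\end{definition}

By \cite[Theorem~2.8]{KT05}, such a function makes the iteration \emph{robustly $\kl$-stable} with respect to $(d_S,d_S)$. Thus $S$ remains stable and uniformly attractive when each step is perturbed by an error bounded by a suitable continuous function that is positive off $S$. We refer to \cite[Section~3]{GR19} for details. In a compact setting, strict decrease is enough.

\begin{lemma}\label{lem:strict}
Let $Z$ be a closed set containing $T(\R^d)$. Let $W\colon\R^d\to\R_+$ be continuous, with compact sub-level sets and zero set $S$. Suppose that $W(z^+)<W(z)$ for all $z\in Z\setminus S$ and $z^+\in Tz$. Then $S\ne\emptyset$, and $d_S(z_n)\to0$ for every solution. If $Z=\R^d$, then $\varphi\circ W$ is a global Lyapunov function for some $\varphi\in\K_\infty$.
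\end{lemma}

\begin{proof}
Let $I\subset\,]0,\infty[$ be a compact interval. The pairs $(z,z^+)$ with $z\in Z$, $W(z)\in I$ and $z^+\in Tz$ form a compact set, so $W(z)-W(z^+)$ has a positive lower bound there. Hence $W(z_n)\to0$, and the first two claims follow by compactness.

If $Z=\R^d$, these lower bounds let us choose an increasing sequence $(s_j)_{j\in\Z}$, with limits $0$ and $\infty$, so finely spaced that $s_j\le W(z)\le s_{j+1}$ implies $W(z^+)\le s_{j-1}$. Let $\varphi$ interpolate the values $\varphi(s_j)=2^j$ linearly. Then $\varphi\circ W$ is at least halved in each step. The bounds $\varphi_1,\varphi_2$ exist because $\varphi\circ W$ is continuous, has compact sub-level sets and vanishes exactly on $S$.
\end{proof}

\section{The Douglas--Rachford Iteration}\label{sec:DR}

From now on $T\coloneqq\frac12(I+R_BR_A)$, where $R_A\coloneqq2P_A-I$. This operator has the properties assumed in Section~\ref{sec:lyap}. A step from $z$ to $z^+\in Tz$ consists of the choices
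\[
a\in P_Az,\qquad u\coloneqq z-a,\qquad r\coloneqq z-2u,\qquad b\in P_Br,\qquad v\coloneqq r-b,
\]
and its result is
\begin{equation}\label{eq:step}
z^+=z+b-a=z-u-v=a-v=b+u.
\end{equation}
The last two expressions are the basis of this paper: $z^+$ is reached from $A$ along a normal line of $B$, and from $B$ along a normal line of $A$. The next lemma controls a distance function along such a move, however often the nearest point jumps.

\begin{lemma}\label{lem:segment}
Let $x,w\in\R^d$, $L\ge0$, $\sigma\in[0,1]$ and $f(\tau)\coloneqq d_A(x+\tau w)$. Suppose that
\[
\ip{x+\tau w-a}{w}\le Lf(\tau)\qquad\text{for all }\tau\in\,]\sigma,1[,\ a\in P_A(x+\tau w).
\]
Then $f(1)\le f(\sigma)+L(1-\sigma)$.
\end{lemma}

\begin{proof}
If $f$ has a zero in $[\sigma,1]$, replace $\sigma$ by the last one. This only strengthens the conclusion, so we may assume that $f>0$ on $]\sigma,1[$. For $\tau$ in this interval and a nearest point $a$,
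\[
f(\tau+h)\le\|x+\tau w-a+hw\|\le f(\tau)+Lh+o(h)\qquad\text{as }h\downarrow0.
\]
So the upper right Dini derivative of the continuous function $f$ is at most $L$ on $]\sigma,1[$, which gives the claim.
\end{proof}

\section{Combining Distance Functions into Lyapunov Functions}\label{sec:results}

\subsection{Douglas--Rachford Iteration for Two Closed Sets}

The following theorem assumes nothing about the shape of either set. It does not even assume that they intersect.

\begin{theorem}\label{thm:main}
Let $(A,B)$ have angle bounds $(c,k)$ on $U$, where $c>0$ and
\begin{equation}\label{eq:cond}
c(2c+k)<1.
\end{equation}
Define
\[
\gamma\coloneqq c^2+\sqrt{c^4+ck}<1,\qquad V\coloneqq\gamma\,d_A+c\,d_B,\qquad
C\coloneqq\frac{\max\{4/\gamma,1/c\}}{1-\gamma}.
\]
If $\BB[z_0,CV(z_0)]\subseteq U$, then every solution starting at $z_0$ converges to a point $z_\infty\in S$, and
\begin{equation}\label{eq:rate}
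V(z_{n+1})\le\gamma V(z_n),\qquad\|z_n-z_\infty\|\le C\gamma^nV(z_0).
\end{equation}
If $U=\R^d$, then $V$ is a global Lyapunov function and the iteration is robustly $\kl$-stable.
\end{theorem}

\begin{proof}
The number $\gamma$ is the positive root of $\gamma^2=2c^2\gamma+ck$, so \eqref{eq:cond} is equivalent to $\gamma<1$.

Consider a step \eqref{eq:step} from a point $z$ with $\BB[z,CV(z)]\subseteq U$. The distance from $z$ to each of $a,r,b,z^+$ is at most
\begin{equation}\label{eq:size}
2\|u\|+\|v\|\le4d_A(z)+d_B(z)\le(1-\gamma)CV(z).
\end{equation}
Hence the segments $[z,r]$, $[a,z^+]$ and $[b,z^+]$ lie in $U$. For $n\in\NN(A,U)$ and $m\in\NN(B,U)$, the angle bounds give
\[
\ip m{-2u}\le2c\|u\|,\qquad\ip n{-v}\le c\|v\|,\qquad\ip mu\le k\|u\|.
\]
We apply Lemma~\ref{lem:segment} on the three segments, to $B$, $A$ and $B$ in turn, and obtain
\begin{align*}
\|v\|&=d_B(z-2u)\le d_B(z)+2c\,d_A(z),\\
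d_A(z^+)&=d_A(a-v)\le c\|v\|,\\
d_B(z^+)&=d_B(b+u)\le k\,d_A(z).
\end{align*}
Therefore
\[
V(z^+)\le(2c^2\gamma+ck)\,d_A(z)+\gamma c\,d_B(z)=\gamma V(z).
\]
Together with \eqref{eq:size} this shows that $\BB[z^+,CV(z^+)]\subseteq\BB[z,CV(z)]$. By induction the balls $\BB[z_n,CV(z_n)]$ are nested and shrink to a point $z_\infty$. Since $V(z_\infty)=0$, this point lies in $S$, and \eqref{eq:rate} follows.

If $U=\R^d$, then \eqref{eq:rate} with $n=0$ gives $d_S\le CV$. Also $V\le2d_S$, so $V$ satisfies Definition~\ref{def:lyap}.
\end{proof}

For example, the global statement applies when $B$ is a line in the plane and $A$ is a union of finitely many lines, each at an angle greater than $\theta_*$ to $B$. The rate depends only on the smallest angle. (For two lines, \cite{GR19} also covers some cases in which one angle is small.) It applies as well when $A$ and $B$ are given by arbitrary closed constraints on the components $P_Xz$ and $P_Yz$, where $X,Y$ are subspaces with $\|P_XP_Y\|<1/\sqrt3$.

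\begin{corollary}\label{cor:local}
Let $p\in S$ satisfy $c(p)\big(2c(p)+k(p)\big)<1$. Then every solution starting near $p$ converges linearly to a point of $S$. This is the case if
\begin{enumerate}
\item[(i)] the transversality angle at $p$ exceeds $60^\circ$, or
\item[(ii)] it exceeds $\theta_*$ and one of the sets is a smooth manifold near $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $c>c(p)$ and $k>k(p)$ satisfying \eqref{eq:cond}. By the definition of the limiting cones and compactness of the unit sphere, the angle bounds $(c,k)$ hold on a ball around $p$. Since $V(z_0)\le2\|z_0-p\|$, Theorem~\ref{thm:main} applies to all $z_0$ near $p$. In case~(i) we have $c(p)<1/2$ and $k(p)\le1$. In case~(ii) one normal cone is a subspace, so $k(p)=c(p)<1/\sqrt3$.
\end{proof}

Although the three estimates in the proof of Theorem~\ref{thm:main} were made separately, they can all be attained along one periodic orbit. As a result, condition \eqref{eq:cond} is exact.

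\begin{theorem}\label{thm:sharp}
Let $c,k\in[0,1]$ satisfy $c(2c+k)\ge1$.
\begin{enumerate}
\item[(i)] There are intersecting sets $A,B\subset\R^4$, each a union of two convex polyhedra, that have angle bounds $(c,k)$ on $\R^4$ and admit a non-constant solution of period two.
\item[(ii)] There are closed sets $A,B\subset\R^5$ with $0\in S$, $c(0)\le c$ and $k(0)\le k$, such that every neighborhood of $0$ contains a non-constant solution of period two.
\end{enumerate}
If $k=c$, there are such examples in $\R^2$ and $\R^3$, respectively, in which $B$ is a hyperplane. If $c(2c+k)>1$ and $k>0$, all these examples can be chosen so that no solution starting sufficiently near one of the periodic orbits converges.
\end{theorem}

The proof is given in Appendix~\ref{app:sharp}. The choices $(c,k)=(1/2,1)$ and $c=k=1/\sqrt3$ show that both angles in Corollary~\ref{cor:local} are optimal. In particular, transversality alone does not imply local convergence.

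\begin{remark}
For $\lambda\in[0,1]$, Thao's relaxation \cite{Tha18} takes $r=z-(1+\lambda)u$ and $z^+=b+\lambda u=a-v$. In our three estimates, $2c$ then becomes $(1+\lambda)c$ and $k$ becomes $\lambda k$. So \eqref{eq:cond} is replaced by $c\big((1+\lambda)c+\lambda k\big)<1$, which for $k=1$ reads $c<1/(1+\lambda)$. At $\lambda=0$ we recover the transversality theorem of \cite{DIL15} for alternating projections.
\end{remark}

\subsection{Douglas--Rachford Iteration for a Compact Set and an Affine Subspace}

For the rest of this section $B$ is an affine subspace, translated so that $0\in B$. Let $Q$ be the orthogonal projection onto $B^\perp$, so that $d_B(z)=\|Qz\|$. Formula \eqref{eq:step} becomes
\begin{equation}\label{eq:affine}
z^+=P_Ba+Qu.
\end{equation}
In particular, $T$ maps $\R^d$ into the cylinder $A+B^\perp$.

A compact set cannot keep all its normals away from $B^\perp$. However, two kinds of normals need no angle bound: those that point away from $B$, and those that come from a ball which does not reach $B$.

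\begin{definition}
Fix $c>0$. Let $z\notin A$, $a\in P_Az$ and $u=z-a$. The pair $(z,a)$ is
\begin{itemize}
\item \emph{steep} if $\|Qu\|<c\|u\|$;
\item \emph{receding} if $\ip{Qu}{Qa}>0$;
\item \emph{detached} if $d_A(z)<d_B(z)$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:decay}
Let $Z$ be either $\R^d$ or $A+B^\perp$. Assume one of the following.
\begin{enumerate}
\item[(a)] $c=1/\sqrt3$, and every pair $(z,a)$ with $z\in Z$ is steep or receding.
\item[(b)] $c=1/2$, and every pair $(z,a)$ with $z\in Z$ is steep, receding or detached.
\end{enumerate}
Then the function
\begin{equation}\label{eq:W}
W\coloneqq\max\{c\,d_A,\,d_B\}
\end{equation}
satisfies $W(z^+)<W(z)$ for all $z\in Z\setminus S$ and $z^+\in Tz$.
\end{proposition}

The proof is given in Appendix~\ref{app:decay}.

\begin{theorem}\label{thm:compact}
Let $A$ be compact and assume (a) or (b) of Proposition~\ref{prop:decay}. Then $S\neq\emptyset$, and $d_S(z_n)\to0$ for every solution in $\R^d$. If moreover $c(p)<1/\sqrt3$ for all $p\in S$, then every solution converges linearly to a point of $S$. If $Z=\R^d$, then a $\K_\infty$-rescaling of \eqref{eq:W} is a global Lyapunov function and the iteration is robustly $\kl$-stable.
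\end{theorem}

\begin{proof}
Since $A$ is compact, $Z$ is closed and $W$ has compact sub-level sets. The first and last claims follow from Proposition~\ref{prop:decay} and Lemma~\ref{lem:strict}. Every solution therefore has a cluster point $p\in S$, and Corollary~\ref{cor:local}(ii) at $p$ gives the second claim.
\end{proof}

\subsection{Douglas--Rachford Iteration for Polygons and Ellipses}

Let $B$ be the horizontal axis in $\R^2$. A \emph{polygon} is a closed chain of finitely many segments. It may be non-convex and may intersect itself. A vertex is a \emph{peak} if both of its edges lead downwards from it, and a \emph{valley} if both lead upwards.

\begin{corollary}\label{cor:polygon}
Let $A$ be a polygon whose edges all make an angle greater than $\theta_*$ with $B$. Suppose that its peaks lie strictly above $B$ and its valleys strictly below. This is automatic if $A$ bounds a convex region whose interior meets $B$. Then a rescaling of $\max\{d_A/\sqrt3,d_B\}$ is a global Lyapunov function, and every solution converges linearly to a point of $S$. The angle $\theta_*$ cannot be lowered, even for parallelograms.
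\end{corollary}

\begin{proof}
Let $\theta>\theta_*$ be the smallest angle between an edge and $B$, and let $u$ be a unit proximal normal at $a\in A$. If a segment of $A$ leads upwards from $a$, its direction is within $90^\circ-\theta$ of $e_2$ and has non-positive inner product with $u$. Hence $\ip u{e_2}\le\cos\theta$. Likewise, a segment leading downwards gives $\ip u{e_2}\ge-\cos\theta$.

So $\|Qu\|>\cos\theta$ is possible only if $u$ points upwards at a peak or downwards at a valley. Such pairs are receding, and (a) holds with $Z=\R^2$. Since no peak or valley lies on $B$, we also have $c(p)\le\cos\theta$ on $S$. Now Theorem~\ref{thm:compact} applies.

For optimality, cut the strip \eqref{eq:strip} of Appendix~\ref{app:sharp}, with $c=1/\sqrt3$, by two distant vertical lines. The boundary of the resulting parallelogram retains the periodic orbit found there.
\end{proof}

A smooth closed curve has horizontal tangents, so polygons close to it will typically have edges that are not steep. Alternative (b) allows for this. By a \emph{convex body} we mean a compact convex set with non-empty interior.

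\begin{corollary}\label{cor:body}
Let $A$ be the boundary of a convex body $K\subset\R^d$. Let $B=e^\perp$, with $\|e\|=1$, be a hyperplane meeting the interior of $K$. Assume the following.
\begin{enumerate}
\item[$(*)$] If a ball $\BB[z,\rho]\subseteq K$ with $\rho\ge0$ meets $B$, and $n$ is an outer unit normal of $K$ at $z+\rho n\in A$, then $|\ip ne|<1/2$.
\end{enumerate}
Then a rescaling of $\max\{d_A/2,d_B\}$ is a global Lyapunov function, and every solution converges linearly to a point of $S$. The same holds for all convex bodies sufficiently close to $K$ in the Hausdorff metric.
\end{corollary}

\begin{proof}
We verify (b) with $Z=\R^d$. If $z$ is interior to $K$, then $\BB[z,d_A(z)]\subseteq K$ and $-u$ is an outer normal at $a$. By $(*)$ the pair is steep or detached.

If $z\notin K$, then $u$ is an outer normal at $a$. Let $F$ be the set of points of $A$ having an outer unit normal $n$ with $\ip ne\ge1/2$. The face of $K$ exposed by $n$ is non-empty, compact and convex, and depends upper semicontinuously on $n$. As $n$ ranges over a connected cap, $F$ is connected. It misses $B$ by $(*)$ with $\rho=0$, and it contains the maximizers of $\ip\cdot e$ over $K$. Hence $\ip\cdot e>0$ on $F$. Together with the same argument for $-e$, this shows that the pair $(z,a)$ is steep or receding.

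Every unit vector in $N_A(p)$ is, up to sign, an outer normal of $K$ at $p$. So $(*)$ gives $c(p)<1/2$ on $S$, and Theorem~\ref{thm:compact} applies.

Finally, suppose that $K_j\to K$ and that $(z_j,\rho_j,n_j)$ violates $(*)$ for $K_j$. Then any cluster point of these triples violates $(*)$ for $K$. So $(*)$ is an open condition, and so is the condition that $B$ meets the interior.
\end{proof}

\begin{corollary}\label{cor:ellipse}
Let $A$ be an ellipse with semi-axes $\alpha>\beta$. Let $B$ be a line at distance $h$ from its center, whose normal makes an angle $\delta\in[0,\pi/6[$ with the major axis. Put $E\coloneqq\alpha^2-\beta^2$ and $\kappa\coloneqq\cos(\pi/3+\delta)$. If
\begin{equation}\label{eq:ellipse}
h<\frac{E\kappa\cos\delta-\beta^2}{\sqrt{\beta^2+E\kappa^2}},
\end{equation}
then the conclusions of Corollary~\ref{cor:body} hold for $A$ and for all convex polygons sufficiently close to it.
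\end{corollary}

\begin{proof}
Use the axes of the ellipse as coordinates, with $e=(\cos\delta,\sin\delta)$. The point with outer normal $n=(\cos\phi,\sin\phi)$ is $(\alpha^2\cos\phi,\beta^2\sin\phi)/H$, where $H^2=\beta^2+E\cos^2\phi$. The largest inscribed disc touching at this point has its center $(E\cos\phi/H,0)$ on the major axis and has radius $\beta^2/H$. The minimum of $\ip\cdot e$ over this disc is $\chi(\cos\phi)$, where
\[
\chi(t)\coloneqq\frac{Et\cos\delta-\beta^2}{\sqrt{\beta^2+Et^2}},\qquad
\chi'(t)=\frac{E\beta^2(\cos\delta+t)}{(\beta^2+Et^2)^{3/2}}.
\]
If $\ip ne\ge1/2$, then $\cos\phi\ge\kappa>0$, so $\chi(\cos\phi)\ge\chi(\kappa)>h$ and the disc misses $B$. The case $\ip ne\le-1/2$ is symmetric. This proves $(*)$. There are such discs on both sides of $B$, so $B$ meets the interior.
\end{proof}

For instance, if $B$ is the minor axis, then \eqref{eq:ellipse} reads $\alpha>\sqrt3\,\beta$. Some condition of this kind is needed even though $B$ crosses at right angles: for $\alpha\le\sqrt2\,\beta$, the points $(\pm\alpha/2,0)$ form a periodic orbit.

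\subsection{Douglas--Rachford Iteration in a Weighted Metric}

The choice of metric is known to affect the rate in convex problems \cite{GB17}, and it is tuned heuristically in non-convex ones \cite{GE08}. For $t\ge1$ consider the Euclidean norm given by
\[
\|z\|_t^2\coloneqq\|P_Bz\|^2+t^2\|Qz\|^2.
\]
The projection onto $B$ does not depend on $t$.

\begin{theorem}\label{thm:metric}
Let $A$ be compact and $B$ affine. Suppose that $S\neq\emptyset$ and that the sets are transversal at every point of $S$. Then for all sufficiently large $t$, every solution of the Douglas--Rachford iteration in the norm $\|\cdot\|_t$ converges linearly to a point of $S$.
\end{theorem}

\begin{proof}
There are $\eta,L>0$ such that $\|Qn\|\le L\|P_Bn\|$ for every proximal normal $n$ at a point $a\in A$ with $\|Qa\|\le\eta$. Otherwise compactness would produce $p\in S$ and a unit vector in $N_A(p)\cap B^\perp$, contrary to transversality. Let $D$ be the diameter of $P_BA$. We show that any
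\[
t>\max\{1,\,2L,\,6D/\eta\}
\]
will do.

The symmetric map $\Lambda\coloneqq P_B+tQ$ conjugates the weighted iteration to the Euclidean iteration for $A'\coloneqq\Lambda A$ and $B$. If $u$ is a proximal normal to $A'$ at $\Lambda a$, then $\Lambda u$ is one to $A$ at $a$, by the inequality in Section~\ref{sec:notation}. Put $H\coloneqq t\eta/3>2D$. Every proximal normal $u$ at a point $a'\in A'$ with $\|Qa'\|\le3H$ thus satisfies
\begin{equation}\label{eq:stretched}
\|Qu\|\le(L/t)\|u\|,\qquad\text{where }L/t<1/2.
\end{equation}

We verify (b) for $A'$ with $Z=A'+B^\perp$. Fix $p\in S=A'\cap B$. Let $z\in Z\setminus A'$, $a'\in P_{A'}z$ and $y\coloneqq Qz$, and note that $\|P_Bz-p\|\le D$.

If $\|y\|\le H$, then $\|Qa'\|\le\|y\|+\|z-p\|\le3H$. So the pair is steep by \eqref{eq:stretched}.

If $\|y\|>H$, let $y'\coloneqq Hy/\|y\|$. The previous case applies along the segment $[p,p+y']$, so Lemma~\ref{lem:segment} gives $d_{A'}(p+y')\le H/2$. Hence
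\[
d_{A'}(z)\le D+(\|y\|-H)+H/2<\|y\|,
\]
and the pair is detached.

By \eqref{eq:stretched}, the constants $c(\cdot)$ of the pair $(A',B)$ are below $1/2$ on $S$. Theorem~\ref{thm:compact} completes the proof.
\end{proof}

The hypothesis holds for the boundary of any convex body and any affine subspace of positive dimension through its interior. So for every ellipse and every secant line, a large enough weight removes all periodic orbits, including those observed in \cite{BLSSS18}. For ellipsoids and polytopes, the weighted projection is an ordinary projection onto a set of the same kind. For a general set it may be harder to compute than the original one.

\section{Perspectives and Open Problems}\label{sec:open}

The constant in Proposition~\ref{prop:decay}(a) is optimal, but we do not know the best constant in (b). The parallelograms of Corollary~\ref{cor:polygon} show that it lies in $[1/2,1/\sqrt3]$. A related problem is to find the exact set of ellipses and lines for which every solution converges, since \eqref{eq:ellipse} is only sufficient.

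Our global results concern every initial point. They therefore exclude the circle in the unweighted metric, where a line of initial points must be removed \cite{Ben15}. A criterion that tolerates such an exceptional set would be a natural next step.

It would also be interesting to find the analogue of \eqref{eq:cond} for the averaged operators $(1-\lambda)I+\lambda T$, and a version of Proposition~\ref{prop:decay} for two compact sets.

\section{Conclusions}\label{sec:concl}

The inequality $c(2c+k)<1$ describes exactly which angle bounds force the Douglas--Rachford iteration to converge for arbitrary closed sets. The Lyapunov functions behind this result and its variant for compact sets involve only the distances to the two sets. They do not depend on the number of pieces or of intersection points, which is why the same formula serves for ellipses and for the polygons that approximate them.

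\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Angle bounds remain valid when $c$ or $k$ is increased. We may therefore assume that $0<c<1$. Put $s\coloneqq\sqrt{1-c^2}$.

\subsubsection*{The Periodic Orbit}
In $\R^4$ take the unit vectors
\[
n_0\coloneqq ke_1+\sqrt{1-k^2}\,e_2,\qquad n_1\coloneqq-ce_1+se_3,
\]
so that $\ip{n_0}{n_1}=-ck$. Let $J$ be the product of the reflections in $(n_0-n_1)^\perp$ and $e_4^\perp$. It is an orthogonal involution that exchanges $n_0$ and $n_1$ and reverses $e_4$. For $\eps\ge0$ let $w\coloneqq se_4+\eps(n_1-n_0)$, so that $Jw=-w$. Define
\begin{gather*}
z_0\coloneqq w/2,\qquad a_0\coloneqq z_0-cn_0,\qquad r_0\coloneqq z_0-2cn_0,\\
m_0\coloneqq e_1,\qquad v_0\coloneqq w-cn_0,\qquad b_0\coloneqq r_0-v_0=-z_0-cn_0.
\end{gather*}
The same letters with index $1$ denote the images under $J$. In particular, $z_1=-z_0\ne z_0$. Let $A\coloneqq A_0\cup A_1$ and $B\coloneqq B_0\cup B_1$, where
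\begin{align*}
A_j&\coloneqq\{x\colon\ip{x-a_j}{n_j}\le0\},\\
B_j&\coloneqq\{x\colon\ip{x-b_j}{v_j}\le0,\ \ip{x-b_j}{m_j}\le0\}.
\end{align*}
The sets intersect, since $b_0-te_3\in A_1\cap B_0$ for large $t$.

The nearest point to $z_1$ in $A_1$ is $a_1$, at distance $c$. The nearest point to $r_1$ in $B_1$ is $b_1$, at distance $\|v_1\|$. For the other two pieces we have
\begin{equation}\label{eq:compare}
\begin{aligned}
d_{A_0}(z_1)&\ge\ip{z_1-a_0}{n_0}=c+\eps(1+ck),\\
d_{B_0}(r_1)&\ge\ip{r_1-b_0}{m_0}=\ip{cn_0-2cn_1}{e_1}=c(2c+k).
\end{aligned}
\end{equation}
Now let $\eps=0$. Then $\|v_1\|=1\le c(2c+k)$, so $a_1\in P_Az_1$ and $b_1\in P_Br_1$. Hence $z_0=z_1+b_1-a_1\in Tz_1$. Applying $J$ gives $z_1\in Tz_0$.

\subsubsection*{The Angle Bounds}
We keep $\eps=0$. A proximal normal to a union is a proximal normal to one of its pieces. By symmetry it suffices to compare $n_0$ and $n_1$ with a unit vector $\nu=\lambda m_0+\mu v_0$, where $\lambda,\mu\ge0$. The numbers
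\[
\xi\coloneqq\ip\nu{m_0}=\lambda-\mu ck,\qquad\zeta\coloneqq\ip\nu{v_0}=\mu-\lambda ck
\]
are at most $1$. We have $\ip\nu{n_0}=\lambda k-\mu c$ and $\ip\nu{n_1}=-c\xi$. Therefore
\begin{align*}
\ip\nu{n_0}+c\zeta&=\lambda k(1-c^2), &k\xi-\ip\nu{n_0}&=\mu c(1-k^2),\\
\ip\nu{n_1}+c\xi&=0, &k\zeta-\ip\nu{n_1}&=\mu k(1-c^2)+\lambda c(1-k^2).
\end{align*}
All four right-hand sides are non-negative, so $-c\le\ip\nu{n_j}\le k$ for $j=0,1$. This proves~(i).

\subsubsection*{An Open Set of Non-Convergent Solutions}
Suppose that $c(2c+k)>1$ and $k>0$. Carry out the construction with slightly smaller values of both $c$ and $k$, keeping the strict inequality, and take $\eps>0$ small. Since $m_0$ and $v_0$ are linearly independent, the unit normals of $B_j$ vary continuously with $\eps$. So the original angle bounds hold.

The lower bounds in \eqref{eq:compare} now strictly exceed the distances to $A_1$ and $B_1$, respectively. Near $z_j$, the operator $T$ thus equals the Douglas--Rachford operator of the convex pair $(A_j,B_j)$, which is non-expansive. Hence for small $\rho$ the disjoint balls $\BB[z_0,\rho]$ and $\BB[z_1,\rho]$ are mapped into each other.

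\subsubsection*{The Case $k=c$}
Here $3c^2\ge1$. Let $B$ be the horizontal axis in $\R^2$, let $n\coloneqq(s,-c)$, and let $A$ be the complement of the strip
\begin{equation}\label{eq:strip}
\Big\{x\colon|\ip xn|<\frac{1+3c^2}{2c}\Big\}.
\end{equation}
The angle bounds $(c,c)$ hold. The point $z_0\coloneqq(s/(2c),1)$ lies in the strip and satisfies $\ip{z_0}n=(1-3c^2)/(2c)\le0$. So $a_0\coloneqq z_0-n/c=(-s/(2c),2)$ is a nearest point in $A$. By \eqref{eq:affine} we get $-z_0\in Tz_0$, and by symmetry $z_0\in T(-z_0)$. If $3c^2>1$, the nearest points are unique and the non-expansiveness argument above applies. An orbit of period two for nearly parallel lines was observed numerically in \cite{GR19}.

\subsubsection*{The Local Examples}
In each example above, every piece is either a hyperplane through $0$ or has the form $\{x\colon\ip{\nu_i}x\le\alpha_i\text{ for all }i\}$ with linearly independent $\nu_i$. Choose a $C^1$ function $h\colon\R\to\R_+$ with $h(0)=h'(0)=0$ that equals $16^{-l}$ on $I_l\coloneqq[4^{-l},3\cdot4^{-l}]$ for every $l\ge1$. Replace a hyperplane by its product with $\R$, and every other piece by
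\[
\{(x,t)\colon\ip{\nu_i}x\le\alpha_ih(t)\text{ for all }i\}.
\]
All new pieces contain the origin. By the Lagrange multiplier rule, the proximal normals of the displayed piece are non-negative combinations of the vectors $(\nu_i,-\alpha_ih'(t))$. So every limiting normal of the new sets at the origin has the form $(\nu,0)$, where $\nu$ is a normal of a corresponding old piece. Hence $c(0)\le c$ and $k(0)\le k$.

Over $I_l$ the new sets are $16^{-l}A\times I_l$ and $16^{-l}B\times I_l$. Consider the points $(16^{-l}z_j,\,2\cdot4^{-l})$, $j=0,1$. A step from a sufficiently nearby point involves only distances of order $16^{-l}$, whereas the ends of $I_l$ are at distance about $4^{-l}$. For large $l$, such a step is therefore a scaled step of the old iteration with the last coordinate unchanged. So these two points form a periodic orbit, and they tend to $0$ as $l\to\infty$. In the strict case each orbit also has a neighborhood of non-convergent initial points. This proves~(ii) and completes the proof.\qed

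\section{Proof of Proposition~\ref{prop:decay}}\label{app:decay}

Let $z\in Z\setminus S$ and $M\coloneqq W(z)>0$, and consider a step \eqref{eq:affine}. Put
\[
y\coloneqq Qz,\qquad y^+\coloneqq Qz^+=Qu,\qquad g\coloneqq Qa=y-y^+.
\]
Note that $\|y\|\le M$, and that $c^2\le1/3$ in both (a) and (b).

\subsubsection*{The Distance to $B$}
We claim that $\|y^+\|<M$. This is clear if $u=0$. If $(z,a)$ is steep, then $\|y^+\|<c\,d_A(z)\le M$. If it is receding, then $\|y\|^2=\|y^+\|^2+2\ip{y^+}g+\|g\|^2>\|y^+\|^2$. If it is detached, then $\|y^+\|\le\|u\|<\|y\|$.

\subsubsection*{The Distance to $A$}
It remains to show that $c\,d_A(z^+)<M$. We have $z^+=a+w$, where
\[
w\coloneqq y^+-g=2y^+-y\in B^\perp,\qquad\ell\coloneqq\|w\|<3M.
\]
We may assume that $\ell>0$. For $\tau\in[0,1]$ the point $x_\tau\coloneqq a+\tau w$ lies in $Z$. Let
\[
y_\tau\coloneqq Qx_\tau=(1-\tau)y+(2\tau-1)y^+,\qquad
\psi(\tau)\coloneqq c\,d_A(x_\tau)+c^2\ell(1-\tau).
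\]
Call $\tau$ \emph{exceptional} if there is $a'\in P_Ax_\tau$ such that $u'\coloneqq x_\tau-a'$ satisfies
\begin{equation}\label{eq:exceptional}
\ip{u'}w>c\ell\|u'\|.
\end{equation}
Let $\sigma$ be the supremum of the exceptional values, or $0$ if there are none. Lemma~\ref{lem:segment} with $L=c\ell$ gives $c\,d_A(z^+)\le\psi(\sigma)$. Now $\psi$ is continuous and $\psi(0)\le\ell/3<M$. So it suffices to bound $\psi(\tau)$, for all exceptional $\tau$, by a constant smaller than $M$.

Since $\ip{u'}w=\ip{Qu'}w$, a pair $(x_\tau,a')$ satisfying \eqref{eq:exceptional} is not steep. Two cases remain.

\subsubsection*{Detached Pairs}
This case is needed only under (b), so $c=1/2$. We have $d_A(x_\tau)\le\min\{\tau\ell,\|y_\tau\|\}$. If $\tau\le1/3$, then
\[
\psi(\tau)\le(1+\tau)\ell/4\le\ell/3<M.
\]
If $\tau\ge1/3$, then $\|y_\tau\|\le(1-\tau+|2\tau-1|)M\le M$, and hence
\[
\psi(\tau)\le M/2+\ell/6<M.
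\]

\subsubsection*{Receding Pairs}
Here $\ip{Qu'}{y_\tau-Qu'}>0$, that is, $\|Qu'-y_\tau/2\|<\|y_\tau\|/2$. With \eqref{eq:exceptional} this gives
\[
c\,d_A(x_\tau)\le\ip{Qu'}{w/\ell}\le q(\tau)\coloneqq\tfrac12\big(\|y_\tau\|+\ip{y_\tau}{w/\ell}\big).
\]
The function $q$ is convex, so
\[
\psi(\tau)\le q(\tau)+(1-\tau)\ell/3\le\max\{q(0)+\ell/3,\ q(1)\}.
\]
We have $q(1)\le\|y^+\|<M$. To bound the other term, write $G\coloneqq\|g\|$ and $q_0\coloneqq q(0)\in[0,G]$, so that $\ip gw=(2q_0-G)\ell$. Expanding $y^+=g+w$ and $y=2g+w$ yields
\begin{equation}\label{eq:identity}
\frac{2\|y^+\|^2+\|y\|^2}{3}-\Big(q_0+\frac\ell3\Big)^2
=2\Big(G-\frac{2\ell}3\Big)^2+\frac{14}3q_0\ell-q_0^2.
\end{equation}
Moreover,
\[
q_0^2\le q_0\Big(G-\frac{2\ell}3\Big)+\frac23q_0\ell
\le\frac{q_0^2}2+\frac12\Big(G-\frac{2\ell}3\Big)^2+\frac23q_0\ell.
\]
Hence $q_0^2\le(G-2\ell/3)^2+\frac43q_0\ell$, and the right-hand side of \eqref{eq:identity} is non-negative. Since $\|y^+\|<M$ and $\|y\|\le M$, it follows that $q_0+\ell/3<M$.

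The final bounds in both cases are independent of $\tau$. Therefore $c\,d_A(z^+)\le\psi(\sigma)<M$, and so $W(z^+)<W(z)$.\qed

\begin{thebibliography}{99}

\bibitem{AB13} F.~J. Arag\'on Artacho and J.~M. Borwein. Global convergence of a non-convex Douglas--Rachford iteration. \emph{J. Global Optim.}, 57, 2013.

\bibitem{ABT16} F.~J. Arag\'on Artacho, J.~M. Borwein, and M.~K. Tam. Global behavior of the Douglas--Rachford method for a nonconvex feasibility problem. \emph{J. Global Optim.}, 65, 2016.

\bibitem{BN14} H.~H. Bauschke and D.~Noll. On the local convergence of the Douglas--Rachford algorithm. \emph{Arch. Math.}, 102, 2014. arXiv:1401.6188.

\bibitem{Ben15} J.~Benoist. The Douglas--Rachford algorithm for the case of the sphere and the line. \emph{J. Global Optim.}, 63, 2015.

\bibitem{BLSSS18} J.~M. Borwein, S.~B. Lindstrom, B.~Sims, A.~Schneider, and M.~P. Skerritt. Dynamics of the Douglas--Rachford method for ellipses and $p$-spheres. \emph{Set-Valued Var. Anal.}, 26, 2018. arXiv:1610.03975.

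\bibitem{BS11} J.~M. Borwein and B.~Sims. The Douglas--Rachford algorithm in the absence of convexity. In \emph{Fixed-Point Algorithms for Inverse Problems in Science and Engineering}. Springer, 2011.

\bibitem{DP18} M.~N. Dao and H.~M. Phan. Linear convergence of the generalized Douglas--Rachford algorithm for feasibility problems. \emph{J. Global Optim.}, 72, 2018. arXiv:1710.09814.

\bibitem{DT19} M.~N. Dao and M.~K. Tam. A Lyapunov-type approach to convergence of the Douglas--Rachford algorithm for a nonconvex setting. \emph{J. Global Optim.}, 73, 2019. arXiv:1706.04846.

\bibitem{DRW10} S.~N. Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. \emph{SIAM J. Control Optim.}, 48, 2010.

\bibitem{DR56} J.~Douglas and H.~H. Rachford. On the numerical solution of heat conduction problems in two and three space variables. \emph{Trans. Amer. Math. Soc.}, 82, 1956.

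\bibitem{DIL15} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis. Transversality and alternating projections for nonconvex sets. \emph{Found. Comput. Math.}, 15, 2015. arXiv:1401.7569.

\bibitem{ERT07} V.~Elser, I.~Rankenburg, and P.~Thibault. Searching with iterated maps. \emph{Proc. Natl. Acad. Sci. USA}, 104, 2007.

\bibitem{GR19} O.~Giladi and B.~S. R\"uffer. A Lyapunov function construction for a non-convex Douglas--Rachford iteration. \emph{J. Optim. Theory Appl.}, 180, 2019. arXiv:1708.08697.

\bibitem{GB17} P.~Giselsson and S.~Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 62, 2017.

\bibitem{GE08} S.~Gravel and V.~Elser. Divide and concur: a general approach to constraint satisfaction. \emph{Phys. Rev. E}, 78, 2008.

\bibitem{HL13} R.~Hesse and D.~R. Luke. Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems. \emph{SIAM J. Optim.}, 23, 2013. arXiv:1212.3349.

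\bibitem{KT05} C.~M. Kellett and A.~R. Teel. On the robustness of $\kl$-stability for difference inclusions: smooth discrete-time Lyapunov functions. \emph{SIAM J. Control Optim.}, 44, 2005.

\bibitem{LLM09} A.~S. Lewis, D.~R. Luke, and J.~Malick. Local linear convergence for alternating and averaged nonconvex projections. \emph{Found. Comput. Math.}, 9, 2009.

\bibitem{LS21} S.~B. Lindstrom and B.~Sims. Survey: sixty years of Douglas--Rachford. \emph{J. Aust. Math. Soc.}, 110, 2021. arXiv:1809.07181.

\bibitem{LM79} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16, 1979.

\bibitem{Pha16} H.~M. Phan. Linear convergence of the Douglas--Rachford method for two closed sets. \emph{Optimization}, 65, 2016. arXiv:1401.6509.

\bibitem{Tha18} N.~H. Thao. A convergent relaxation of the Douglas--Rachford algorithm. \emph{Comput. Optim. Appl.}, 70, 2018.

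\end{thebibliography}

\end{document}
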